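\documentclass{article}
\usepackage[letterpaper, portrait, margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\client}{\mathcal{C}}
\newcommand{\server}{\mathcal{S}}
\newcommand{\analyst}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\descr}[1]{\vspace{0.2cm} \noindent \textbf{#1}}

\title{Leasing a Dataset: Optimal Differential Privacy for Counting Queries on an Untrusted Quantum Computer}
\author{Claude}
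\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Differential privacy is normally enforced by the party that answers the queries. We ask whether a quantum encoding can enforce it instead, when a dataset of $n$ rows is handed to an untrusted and computationally unbounded server. We first show that encoding alone cannot. Any state from which an arbitrary counting query can be answered with error $\alpha$ has privacy parameter $\delta = \Omega(1/(\alpha^2 n))$, the same as a published classical sample. We then show that this changes if the state has to be \emph{returned}. The owner sends $t$ copies of a randomized basis encoding and tests what comes back. Whatever the server does, what it retains in accepted runs is differentially private with $\delta = \bigO(t^2/n^2)$. An honest server can nevertheless run any differentially private algorithm on a sample of order $\sqrt{t}$ rows, or answer exponentially many adaptive counting queries, with no help from the owner, and still pass. For one query the optimal $\delta$ on acceptance is $\Theta(1/(\alpha^2 n)^2)$, the square of the classical optimum. With interaction and limited communication, amplitude estimation gives $\widetilde{\bigO}(1/(\alpha n)^2)$, which is optimal up to logarithms. The interactive protocol also has an advantage under the ordinary definition of differential privacy. At error $n^{-1/2}$ it achieves $\delta = \widetilde{\bigO}(n^{-1/2})$ against malicious servers, whereas classical protocols with limited communication need constant $\delta$.
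\end{abstract}

\section{Introduction}
We study how much privacy a quantum encoding of a classical dataset can provide when the computer that receives it is not trusted. Privacy is measured by $(\epsilon, \delta)$-differential privacy~\cite{dmns}. For a dataset of $n$ rows, $\delta = 1/n$ is a dividing line. A mechanism that publishes one random row in the clear already achieves this value, so one usually asks for $\delta \ll 1/n$~\cite{dwork-roth}.

Our scenario is that of Mukherjee, Asghar and Brennen~\cite{mab}. A client $\client$ sends copies of a superposition of its rows to a quantum server $\server$, which uses them to answer the counting queries of an analyst $\analyst$. The hope, which goes back to~\cite{adk}, is that the encoding itself amplifies privacy. It is observed in~\cite{mab} that measuring a query on $t$ copies is equivalent to evaluating it on $t$ random rows, which gives $\delta \approx t/n$ without added noise. A classical sample gives the same guarantee, so it remains unclear whether the encoding can do anything for privacy that a sample cannot. The authors of~\cite{mab} ask whether one state can serve many queries, and which queries can be outsourced without interaction. Their own approach to outsourcing uses the quantum one-time pad, and needs the client's help for non-Clifford gates.

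We show that the advantage of a quantum sample is that it can be given back. In a \emph{lease}, the client sends a state, the server returns it after use, and the client accepts or rejects. We require that whatever the server holds in accepted runs be differentially private, however it behaved. With a classical sample, the server's final state is an average of \emph{probabilities} over all samples, and one row affects a fraction $t/n$ of them. With a returned quantum sample, it is an average of \emph{amplitudes}. One row then moves the server's state vector by about $t/n$, and $\delta$ is the square of this distance.

Our contributions are as follows, and are summarized in Table~\ref{tab:results}. None of them uses a computational assumption.

\begin{itemize}
    \item We show that $t$ copies of the basis encoding, with a random phase and a short random tag on each row, form a lease with $\delta = \bigO(t^2/(\epsilon n^2))$ on acceptance, for every $\epsilon \leq 1$ and against every server (Theorem~\ref{thm:lease}). If rejected runs are counted too, the lease is still as private as a classical sample, up to a constant factor.

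    \item We show that this one state serves all private analyses (Theorem~\ref{thm:utility}). The server can choose any differentially private algorithm after the upload, run it on a sample of order $\sqrt{t}$ rows, and pass the test. It can also answer $k$ adaptive counting queries with $t$ only polylogarithmic in $k$. The client never sees the queries, and an accepted state can be leased again.

    \item We give an interactive protocol, based on amplitude estimation, for a predicate that only the server can evaluate (Theorem~\ref{thm:interactive}). The client's work does not depend on the circuit size of the predicate. The protocol has $\delta \ll 1/n$ on acceptance almost down to error $n^{-1/2}$. At small errors it also beats all classical protocols of limited communication when rejected runs are counted.

    \item We prove lower bounds that hold for arbitrary encodings and tests (Theorems~\ref{thm:lower-lease} and~\ref{thm:lower-interactive}). For a single query, the guarantee on acceptance is optimal up to a constant for the lease, and up to logarithms for the interactive protocol. Classical protocols cannot reach $\delta \ll 1/n$ in either setting. Finally, a quantum encoding that is not returned is no better than subsampling.
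\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llcc}
\hline
Protocol & Messages & $\delta$ over all runs & $\delta$ on acceptance \\
\hline
Lease & classical & $\Theta(1/(\alpha^2 n))$ & $\Theta(1/(\alpha^2 n))$ \\
Lease & quantum & $\Theta(1/(\alpha^2 n))$ & $\Theta(1/(\alpha^2 n)^2)$ \\
Interactive & classical & $\Theta(1/(\alpha^2 n))$ & $\Omega(1/(\alpha n))$ \\
Interactive & quantum & $\widetilde{\bigO}(1/(\alpha n))$ & $\widetilde{\Theta}(1/(\alpha n)^2)$ \\
\hline
\end{tabular}
\caption{The least $\delta$, at $\epsilon = 1$, for answering an arbitrary counting query with error $n^{-1/2} \leq \alpha \leq 1/16$. Rows have $m \geq 13 \log_2 n$ bits. Interactive protocols may exchange up to $2^m/n^{11}$ bits or qubits. Tildes hide powers of $\log(1/\alpha)$. The classical upper bounds come from sending $\bigO(1/\alpha^2)$ random rows.}
\label{tab:results}
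\end{table}

\section{Background}
We recall the facts about differential privacy that we need, and then define the protocols and their privacy guarantees.

\subsection{Differential Privacy}
A dataset is a tuple $D = (x_1, \ldots, x_n)$ of rows from $\mathcal{X} = \{0,1\}^m$. We write $D \sim D'$ if the two datasets differ in at most one row. A \emph{counting query} is any function $q : \mathcal{X} \to \{0,1\}$, and its answer is $q(D) = \frac{1}{n}\sum_i q(x_i)$.

\begin{definition}[Differential privacy~\cite{dmns, dwork-roth}]
A family of possibly subnormalized states $\sigma_D$ is $(\epsilon, \delta)$-differentially private (DP) if, for all $D \sim D'$ and all operators $0 \leq E \leq I$,
\[
\tr(E\sigma_D) \leq e^\epsilon\, \tr(E\sigma_{D'}) + \delta .
\]
For diagonal states this is the usual definition for a randomized algorithm.
\end{definition}

We use two known results about classical algorithms.

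\begin{theorem}[Subsampling~\cite{bbg}]
\label{thm:subsampling}
Running an $(\epsilon_0, \delta_0)$-DP algorithm on $s$ out of $t$ rows, drawn without replacement, is $(\epsilon_1, s\delta_0/t)$-DP, where $e^{\epsilon_1} - 1 = \frac{s}{t}(e^{\epsilon_0} - 1)$.
\end{theorem}

\begin{theorem}[Answering adaptive queries~\cite{dwork-roth, hardt-rothblum}]
\label{thm:pmw}
Let $\epsilon_0, \delta_0, \alpha, \gamma \in (0,1)$ and $k \geq 2$. There is an $(\epsilon_0, \delta_0)$-DP mechanism that answers $k$ adaptively chosen counting queries on a dataset of $t$ rows, all with error at most $\alpha$ except with probability $\gamma$, provided that
\[
\epsilon_0 t \geq \min\left\{ \frac{\sqrt{k}}{\alpha}, \frac{\sqrt{m}\,\log k}{\alpha^2} \right\} \cdot \mathrm{polylog}\left(\frac{t}{\gamma\delta_0}\right).
\]
\end{theorem}
The first term comes from the Laplace mechanism with advanced composition, and the second from private multiplicative weights. We round answers so that all output sets are finite.

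\subsection{Protocols with an Untrusted Server}
In a \emph{protocol}, the client holds $D$ and the server holds $q$. They share no prior state, and exchange messages whose lengths are fixed in advance. At the end the client announces a verdict, accept or reject. We consider two kinds of protocols.
\begin{itemize}
    \item In a \emph{lease}, the client sends one message, which may be entangled with its memory. The server computes an estimate of $q(D)$ for itself, and sends one message back.
    \item In an \emph{interactive protocol}, there is any number of messages. The client computes the estimate, and announces it if it accepts.
\end{itemize}
A protocol is \emph{$\alpha$-accurate} if for every $q$ the server has a strategy such that, for every $D$, with probability at least $0.9$ the client accepts and the estimate is within $\alpha$ of $q(D)$.

A malicious server may follow any quantum strategy. The strategy may depend on the pair $D \sim D'$ being compared, so the server may know all rows but one. Its \emph{view} consists of its final memory and the client's announcements. We write the view as $\sigma_D = \sigma_D^\acc \oplus \sigma_D^\rej$, where $\tr(\sigma_D^\acc)$ is the probability of acceptance.

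\begin{definition}[Privacy on acceptance]
A protocol is $(\epsilon, \delta)$-DP if the family $\sigma_D$ is $(\epsilon, \delta)$-DP for every server. It is $(\epsilon, \delta)$-DP \emph{on acceptance} if the family $\sigma_D^\acc$ is $(\epsilon, \delta)$-DP for every server.
\end{definition}

The first property implies the second, and they coincide if the client always accepts. The second limits what a server can learn without being caught.

\begin{example}
Let the rows be independent and uniformly random, and let the server try to name one of them. Resampling row $i$ shows that it names $x_i$ and is accepted with probability at most $e^\epsilon 2^{-m} + \delta$. Its chance of stealing some row undetected is therefore at most $n(e^\epsilon 2^{-m} + \delta)$. For long rows this tends to zero if $\delta \ll 1/n$. A server that is given a classical sample succeeds with certainty. \qed
\end{example}

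The square in our bounds comes from the following observation.

\begin{lemma}
\label{lem:vector}
Let $\sigma$ and $\sigma'$ be obtained from $\proj{w}$ and $\proj{w'}$ by the same partial trace, where $\|w\|, \|w'\| \leq 1$ and $\|w - w'\| \leq \eta$. Then $\|\sigma - \sigma'\|_1 \leq 2\eta$, and for all $\epsilon > 0$ and $0 \leq E \leq I$,
\[
\tr(E\sigma) \leq e^\epsilon\, \tr(E\sigma') + \frac{\eta^2}{1 - e^{-\epsilon}} .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\proj{w} - \proj{w'} = \ket{w}\bra{w - w'} + \ket{w - w'}\bra{w'}$. For the second, let $a = \|\sqrt{E}\, w'\|$. Then $\tr(E\sigma) \leq (a + \eta)^2 \leq a^2/e^{-\epsilon} + \eta^2/(1 - e^{-\epsilon})$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Leasing a Quantum Encoded Dataset}
The basis encoding used in~\cite{mab} is $n^{-1/2}\sum_i \ket{i, x_i}$. Asking for it back achieves little. A server that knows all rows but one can keep the copies, return freshly prepared superpositions of the other rows, and pass with probability $(1 - 1/n)^t$. We therefore randomize the encoding with a classical key, as shown in Algorithm~\ref{algo:lease}. The client needs no quantum memory while the state is away.

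\begin{algorithm}
\SetAlgoLined
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{Dataset $D$, number of copies $t$}
For each $i \in [n]$, independently draw a uniform $(2t+1)$th root of unity $\omega_i$ and a uniform tag $\tau_i$ of $\lceil \log_2 n \rceil$ bits\;
Send $\ket{\phi_D}^{\otimes t}$ to the server, where $\ket{\phi_D} = n^{-1/2} \sum_{i} \omega_i \ket{i, x_i, \tau_i}$\;
Receive $t$ registers from the server\;
Measure the projector $\proj{\phi_D}^{\otimes t}$ on them, and accept if the outcome is $1$\;
\caption{The Client's Side of the Lease}
\label{algo:lease}
\end{algorithm}

\subsection{Privacy Against an Arbitrary Server}

\begin{theorem}
\label{thm:lease}
For every $\epsilon > 0$, Algorithm~\ref{algo:lease} is $(\epsilon, \delta)$-DP on acceptance with
\[
\delta = \frac{16}{1 - e^{-\epsilon}} \left(\frac{t}{n}\right)^2 .
\]
It is also $(0, 9t/n)$-DP.
\end{theorem}
\begin{proof}
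We may assume that the server discards nothing. It then applies an isometry $V$ from the $t$ registers to $t$ registers and a memory. For a fixed key, its unnormalized memory on acceptance is the vector
\[
w_D = \bra{\phi_D}^{\otimes t}\, V\, \ket{\phi_D}^{\otimes t},
\]
and $\sigma_D^\acc = \E \proj{w_D}$, where the expectation is over the key. Let $D$ and $D'$ differ in row $i$. We show that $\E\|w_D - w_{D'}\|^2 \leq (4t/n)^2$.

A \emph{type} is a vector $T$ of $n$ non-negative integers with sum $t$. Let $p_T$ be the probability that $t$ uniform indices contain each $j$ exactly $T_j$ times. For every $j$,
\begin{equation}
\label{eq:hit}
\sum_{T :\, T_j > 0} p_T \leq \frac{t}{n}.
\end{equation}
Let $\ket{T}$ be the uniform superposition of the sequences that contain each $(j, x_j, \tau_j)$ exactly $T_j$ times. These states are orthonormal and do not depend on the phases. With $\omega^T = \prod_j \omega_j^{T_j}$,
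\[
\ket{\phi_D}^{\otimes t} = \sum_T \sqrt{p_T}\, \omega^T \ket{T} = \ket{a} + \ket{b},
\]
where $\ket{a}$ collects the terms with $T_i = 0$. Therefore
\begin{equation}
\label{eq:three}
w_D = \bra{a} V \ket{a} + \bra{\phi_D}^{\otimes t} V \ket{b} + \bra{b} V \ket{a}.
\end{equation}
The first term is the same for $D$ and $D'$. Each of the other two has the form
\[
y = \sum_{(T, U) \in \mathcal{P}} \sqrt{p_T p_U}\, \omega^{T - U} \bra{U} V \ket{T},
\]
with $\mathcal{P} = \{T_i > 0\}$ for the second term and $\mathcal{P} = \{T_i = 0, U_i > 0\}$ for the third.

Let $\mathcal{P}_d$ be the set of pairs in $\mathcal{P}$ with $T - U = d$. We claim that there is an index $j$ such that $U_j > 0$ throughout $\mathcal{P}_d$. For the third term take $j = i$. For the second term take $j = i$ if $d = 0$. If $d \neq 0$, its entries sum to zero, so we can take $j$ with $d_j < 0$. Within $\mathcal{P}_d$ the type $U$ determines $T$, so Eq.~\eqref{eq:hit} gives $\sum_{\mathcal{P}_d} p_U \leq t/n$.

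The functions $\omega^d$ with $d \in \{-t, \ldots, t\}^n$ are orthonormal. By the Cauchy--Schwarz inequality,
\[
\E_\omega \|y\|^2 = \sum_d \Big\| \sum_{\mathcal{P}_d} \sqrt{p_T p_U}\, \bra{U} V \ket{T} \Big\|^2 \leq \frac{t}{n} \sum_{(T,U) \in \mathcal{P}} p_T \big\| \bra{U} V \ket{T} \big\|^2 .
\]
For the second term, the last sum is at most $t/n$, by Eq.~\eqref{eq:hit} and because $\sum_U \|\bra{U} V \ket{T}\|^2 \leq 1$. For the third term, fix $T$ with $T_i = 0$. Then $\sum_{U : U_i > 0} \|\bra{U} V \ket{T}\|^2$ is at most the probability that one of the $t$ returned registers of $V\ket{T}$ shows the tag $\tau_i$ when measured. The state $V\ket{T}$ does not depend on $\tau_i$, so the mean of this probability over $\tau_i$ is at most $t/n$.

Thus each of the last two terms of Eq.~\eqref{eq:three} has root mean square norm at most $t/n$, for both $D$ and $D'$. This proves $\E\|w_D - w_{D'}\|^2 \leq (4t/n)^2$. The first claim follows by applying Lemma~\ref{lem:vector} to the vectors $\sum_{\text{key}} \sqrt{\Pr[\text{key}]}\, \ket{\text{key}} \otimes w_D$.

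For the second claim, the message averaged over the phases is $\sum_T p_T \proj{T}$. By Eq.~\eqref{eq:hit} it changes by at most $2t/n$ in trace norm between $D$ and $D'$. Hence so does $\sigma_D^\acc + \sigma_D^\rej$. By Lemma~\ref{lem:vector}, $\sigma_D^\acc$ changes by at most $8t/n$, so $\sigma_D^\rej$ changes by at most $10t/n$. The trace distance between the views is therefore at most $9t/n$.
\end{proof}

\subsection{Answering Many Queries on One State}
Theorem~\ref{thm:lease} is useful only if a server can learn something and still pass. For a randomized algorithm $\mathcal{M}$ with input $y \in \mathcal{X}^t$, define
\[
\ket{\mathcal{M}(y)} = \sum_o \sqrt{\Pr[\mathcal{M}(y) = o]}\, \ket{o}.
\]
The server \emph{runs $\mathcal{M}$ on the lease} as follows. Controlled on the rows $y$ in its $t$ registers, it prepares $\ket{\mathcal{M}(y)}$ in a new register. It measures the new register and returns the others. The outcome is distributed as the output of $\mathcal{M}$ on $t$ independent uniform rows of $D$.

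The outcome $o$ may be the transcript of a conversation with the analyst $\analyst$. In that case the server produces the answers one at a time. Each is measured with diagonal Kraus operators whose entries are the square roots of its conditional probabilities, given $y$ and the conversation so far. The product of these operators is the one above.

The first part of the next lemma is a version of the theorem of Aaronson and Rothblum that private measurements are gentle on product states~\cite{aaronson-rothblum}.

\begin{lemma}
\label{lem:gentle}
If $\mathcal{M}$ is $(\epsilon_0, \delta_0)$-DP, then a server that runs it on the lease is rejected with probability
\[
\beta \leq t \left( \tfrac{1}{4}(e^{\epsilon_0} - 1)^2 + 2\delta_0 \right).
\]
Suppose further that each output lists at most $k$ counting queries, and let $y$ consist of $t$ independent uniform rows of $D$. Then $\mathcal{M}(y)$ lists a query with $|q(y) - q(D)| > \alpha/2$ with probability at most $2\beta + 4k e^{-\alpha^2 t/2}$.
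\end{lemma}
\begin{proof}
The server's vector on acceptance is $\ket{w} = \E_y \ket{\mathcal{M}(y)}$. Hence
\[
\beta = 1 - \|w\|^2 = \E_y \big\| \ket{\mathcal{M}(y)} - \ket{w} \big\|^2 \leq \frac{t}{2} \max_{y \sim y'} \big\| \ket{\mathcal{M}(y)} - \ket{\mathcal{M}(y')} \big\|^2 ,
\]
by the Efron--Stein inequality applied to each coordinate. Let $P$ and $Q$ be the output distributions on $y \sim y'$. If $P(o) \geq Q(o)$, then
\[
\big(\sqrt{P(o)} - \sqrt{Q(o)}\big)^2 \leq 2(e^{\epsilon_0/2} - 1)^2 Q(o) + 2\big(P(o) - e^{\epsilon_0} Q(o)\big)_+ ,
\]
and symmetrically otherwise. The sum over $o$ is at most $2(e^{\epsilon_0/2} - 1)^2 + 4\delta_0 \leq \frac12 (e^{\epsilon_0} - 1)^2 + 4\delta_0$. This proves the first part.

For the second part, consider the vectors indexed by pairs $(y, o)$ with entries $\sqrt{\Pr[y] \Pr[\mathcal{M}(y) = o]}$ and $\sqrt{\Pr[y]}\, w_o$. Their squared distance is $\beta$. Restrict both to the pairs in which $o$ lists a query with $|q(y) - q(D)| > \alpha/2$. By Hoeffding's inequality for each fixed $o$, the second restriction has squared norm at most $2k e^{-\alpha^2 t/2}$. The claim follows from the triangle inequality and $(a+b)^2 \leq 2a^2 + 2b^2$.
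\end{proof}

\begin{theorem}
\label{thm:utility}
Algorithm~\ref{algo:lease} has the following properties.
\begin{enumerate}
    \item With $t = \lceil 820/\alpha^2 \rceil$, it is an $\alpha$-accurate lease.
    \item For any $(1, \delta_0)$-DP algorithm on $s \leq t$ rows, the server can obtain its output on $s$ independent uniform rows of $D$, and is rejected with probability at most $s^2/t + 2s\delta_0$.
    \item Let $k \geq 2$ and $\gamma \in (0,1)$. For a suitable
    \[
    t = \widetilde{\bigO}\left( \frac{1}{\gamma} \min\left\{ \frac{k}{\alpha^2}, \frac{m \log^2 k}{\alpha^4} \right\} \right),
    \]
    the server can answer $k$ adaptively chosen counting queries so that, with probability at least $1 - \gamma$, it is accepted and every answer is within $\alpha$ of its value on $D$. The tilde hides powers of the logarithm of the displayed bound.
\end{enumerate}
\end{theorem}
\begin{proof}
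We use $\frac14 (e^{\epsilon_0} - 1)^2 \leq \epsilon_0^2$ for $\epsilon_0 \leq 1$.

For the first part, let $\epsilon_0 = 1/\sqrt{20t}$. Let $\mathcal{M}$ add integer noise $j$, with probability proportional to $e^{-\epsilon_0 |j|}$, to the count $t\,q(y)$. It then clips the result to $[0, t]$ and divides by $t$. This is $(\epsilon_0, 0)$-DP, so $\beta \leq 0.05$. The noise has variance at most $2/\epsilon_0^2$, so the mean squared error is at most $40/t + 1/(4t)$. By Markov's inequality the error exceeds $\alpha$ with probability at most $0.05$.

For the second part, let $\mathcal{M}$ run the algorithm on $s$ of its $t$ rows, drawn without replacement. Then apply Theorem~\ref{thm:subsampling} and Lemma~\ref{lem:gentle}.

For the third part, let $\gamma' = \gamma/11$. Take the mechanism of Theorem~\ref{thm:pmw} with error $\alpha/2$, failure probability $\gamma'$, $\epsilon_0 = \sqrt{\gamma'/t}$ and $\delta_0 = \gamma'/t$. Let $\mathcal{M}$ output its transcript with the analyst. A value of $t$ of the stated order satisfies the condition of that theorem, and also $4k e^{-\alpha^2 t/2} \leq \gamma'$. By Lemma~\ref{lem:gentle}, the server is rejected with probability at most $3\gamma'$, and some query has sampling error above $\alpha/2$ with probability at most $7\gamma'$. The three failure probabilities add up to at most $\gamma$.
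\end{proof}

For instance, let $\epsilon$, $\alpha$ and $\gamma$ be constants and let $m = \mathrm{polylog}(n)$. Then one lease supports $2^{n^{0.24}}$ adaptive counting queries with $\delta = o(1/n)$ on acceptance. Note that privacy does not rely on the server adding noise. The server adds it in order to pass the test. We do not claim that $\ket{\mathcal{M}(y)}$ can be prepared efficiently for every $\mathcal{M}$. For additive noise, it suffices to prepare the noise in superposition and add the count to it reversibly.

\descr{Reusing the State.} After accepting, the client holds exactly $\ket{\phi_D}^{\otimes t}$. It can apply fresh phases and add fresh tags without reading $D$, and lease the state again. Each accepted lease acts on the server's memory as a contraction, and the proof of Theorem~\ref{thm:lease} applies to any initial memory that is independent of the current key. Replacing $D$ by $D'$ in one lease at a time shows that, on the event that $R$ leases are all accepted, the guarantee holds with $Rt$ in place of $t$.

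\descr{A Classical Reply.} A client with quantum memory can accept a classical reply. It prepares $t$ copies of $n^{-1/2}\sum_i \ket{i}\ket{x_i}$ and sends only the second halves. The server replies with $z \in \{0,1\}^{mt}$. The client multiplies each sequence of indices by $(-1)^{z \cdot y}$, where $y$ is the corresponding sequence of rows. It accepts if it then finds the indices in the uniform superposition. If the server's isometry is $\sum_z \ket{z} \otimes V_z$, its vector on acceptance is
\[
\E_y\, v(y), \qquad v(y) = \sum_z (-1)^{z \cdot y} \ket{z} \otimes V_z \ket{y}.
\]
Each $v(y)$ is a unit vector, so changing one row moves the average by at most $2t/n$, and Lemma~\ref{lem:vector} applies. An honest server runs $\mathcal{M}$ and obtains $z$ by measuring the rows in the Hadamard basis. Then $v(y) = \ket{+}^{\otimes mt}\ket{\mathcal{M}(y)}$, so Theorem~\ref{thm:utility} is unchanged.

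\section{Delegating Amplitude Estimation}
The lease has $\delta \ll 1/n$ on acceptance when $\alpha \gg n^{-1/4}$. We now use interaction to extend this range almost to $n^{-1/2}$. The server does not send its query to the client. This is the relevant situation when the predicate is a large model, or a computation that the client cannot perform.

Canonical amplitude estimation~\cite{bhmt} applies about $1/\alpha$ Grover iterations in a row. A malicious server could use them to search for a chosen row, which it would find with probability of order $1/(\alpha^2 n)$. That is no better than sampling. We therefore split the computation into short blocks. After each block an honest server leaves the index register where it started, and the client checks this. Each block converts the query answer into a phase, as in~\cite{gaw}. We build it from the following result.

\begin{theorem}[{\cite[Corollary 5 and Theorem 6]{motlagh-wiebe}}]
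\label{thm:qsp}
Let $F(w) = \sum_{j=-\ell}^{\ell} a_j w^j$ satisfy $|F| \leq 1$ on the unit circle. There is a circuit with one ancilla qubit whose $\bra{0} \cdot \ket{0}$ block is $F(W)$ for every unitary $W$. It consists of gates on the ancilla and $2\ell$ applications of $W$ or $W^\dagger$ controlled by the ancilla.
\end{theorem}

The client keeps an index register, initially in the state $\ket{u} = n^{-1/2}\sum_i \ket{i}$. In a \emph{call}, it takes a fresh message register of $m+1$ qubits in the zero state. Controlled on its own qubits and on the index $i$, it adds $(1, x_i)$ to this register bitwise. It sends the register, receives it back, and repeats the addition. An honest server multiplies $\ket{1, x}$ by $(-1)^{q(x)}$ and leaves the zero message alone. The message register then returns to zero, and the call implements a controlled version of $O\ket{i} = (-1)^{q(x_i)}\ket{i}$.

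Let $W = (2\proj{u} - I)O$. Then
\begin{equation}
\label{eq:eigen}
\tfrac12 (W + W^\dagger)\ket{u} = \lambda \ket{u}, \qquad \lambda = \bra{u} O \ket{u} = 1 - 2q(D).
\end{equation}
Let $M = \lceil 161/\alpha \rceil$, and let $\ell = \bigO(\log M)$ be the least integer with $\eta := 1/(\ell+1)! \leq 1/(200M)$. The Taylor polynomial $p$ of $e^{\mathrm{i}x}$ of degree $\ell$ has error at most $\eta$ on $[-1,1]$. Hence Theorem~\ref{thm:qsp} applies to
\[
F(w) = \frac{1}{1 + \eta}\; p\!\left(\frac{w + w^{-1}}{2}\right).
\]

\begin{algorithm}
\SetAlgoLined
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\Input{Dataset $D$, error $\alpha$}
Prepare a clock $M^{-1/2}\sum_{j=0}^{M-1}\ket{j}$, the index register $\ket{u}$ and an ancilla $\ket{0}$\;
\For{$r = 1$ \KwTo $M - 1$}{
    Run the circuit for $F(W)$ with every gate controlled on $j \geq r$, using $2\ell$ calls\;
    Test whether the index register is $\ket{u}$ and the ancilla and message registers are zero\;
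    If the test fails, reject and stop\;
}
Apply $\mathrm{QFT}_M^\dagger$ to the clock and measure it, obtaining $y$\;
Let $\widetilde\lambda \in (-\pi, \pi]$ equal $2\pi y/M$ modulo $2\pi$\;
Accept and announce $(1 - \widetilde\lambda)/2$\;
\caption{Amplitude Estimation with an Untrusted Server}
\label{algo:interactive}
\end{algorithm}

\begin{theorem}
\label{thm:interactive}
Let $\alpha \leq 1/16$ and $0 < \epsilon \leq 1$. Algorithm~\ref{algo:interactive} is $\alpha$-accurate and exchanges $\bigO(m \alpha^{-1}\log(1/\alpha))$ qubits. It is $(0, \delta_1)$-DP, and it is $(\epsilon, \delta_2)$-DP on acceptance, where
\[
\delta_1 = \bigO\left(\frac{\log^3(1/\alpha)}{\alpha n}\right), \qquad \delta_2 = \bigO\left(\frac{\log^6(1/\alpha)}{\epsilon\, \alpha^2 n^2}\right).
\]
\end{theorem}
\begin{proof}
There are fewer than $2\ell M$ calls, which gives the bound on communication. By Eq.~\eqref{eq:eigen}, $F(W)\ket{u} = \zeta\ket{u}$ with $|\zeta| \leq 1$ and $|\zeta - e^{\mathrm{i}\lambda}| \leq 2\eta$. With an honest server, the unnormalized clock after passing all tests is $M^{-1/2}\sum_j \zeta^j \ket{j}$. This is within $2\eta M \leq 0.01$ of $M^{-1/2}\sum_j e^{\mathrm{i}j\lambda}\ket{j}$. On the latter state, phase estimation gives $|\widetilde\lambda - \lambda| \leq 2\pi \cdot 51/M \leq 2\alpha$ with probability at least $0.99$~\cite[Theorem 11]{bhmt}. So the protocol succeeds with probability at least $(\sqrt{0.99} - 0.01)^2 > 0.9$.

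Now take an arbitrary server, which we may assume to act unitarily on each message and its memory. Let $D$ and $D'$ differ in row $i$. Let $P = \proj{u}$ and $Q = \proj{i}$ act on the index register, so that $\|PQ\|$ and $\|[P, Q]\|$ are at most $n^{-1/2}$.

Before its test, one block is a unitary $B_D$. It is a product of $2\ell$ calls, $2\ell$ controlled reflections about $\ket{u}$, and gates that do not touch the index register. A call $A_D$, including the server's action, is block diagonal in the index. It therefore commutes with $Q$ and satisfies
\[
A_D - A_{D'} = Q(A_D - A_{D'})Q .
\]
The commutator of a controlled reflection with $Q$ has norm at most $2n^{-1/2}$. So any product $B$ of such factors, with at most $2\ell$ reflections, has $\|[B, Q]\| \leq 4\ell n^{-1/2}$. Consequently
\[
\|QBP\|,\; \|PBQ\|,\; \|(I - Q)BQ\| \;\leq\; \kappa := \frac{4\ell + 1}{\sqrt{n}} .
\]
Replacing one call at a time writes $B_D - B_{D'}$ as a sum of $2\ell$ terms $B_2 Q (A_D - A_{D'}) Q B_1$, where $B_1$ and $B_2$ are such products. Hence, with $\Delta = 4\ell\kappa^2 = \bigO(\ell^3/n)$,
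\begin{equation}
\label{eq:block}
\|P(B_D - B_{D'})P\| \leq \Delta, \qquad \|(I - Q)(B_D - B_{D'})P\| \leq \Delta .
\end{equation}

A block that passes its test starts and ends in the range of $P$. By the first inequality, the vectors on acceptance for $D$ and $D'$ are within $M\Delta$ of each other. The final measurement and announcement can be purified by an isometry that does not depend on the dataset. Lemma~\ref{lem:vector} now gives $\delta_2$.

For $\delta_1$, regard a block and its test as a channel. Its input is the clock and the server's memory, and its output is the same registers and the result of the test. Fix a pure input, possibly entangled with a reference. Let $\xi$ and $\xi'$ be the states just before the test for $D$ and $D'$. Tracing out the index register removes the cross terms between $Q$ and $I - Q$. So if the result of the test is ignored, the outputs differ in trace norm by at most
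\[
\|Q\xi\|^2 + \|Q\xi'\|^2 + 2\|(I - Q)(\xi - \xi')\| \leq 2\kappa^2 + 2\Delta \leq 3\Delta .
\]
The passing parts differ by at most $2\Delta$, by Eq.~\eqref{eq:block} and Lemma~\ref{lem:vector}. The failing parts therefore differ by at most $5\Delta$, and the two outputs have trace distance at most $4\Delta$. The protocol composes fewer than $M$ such channels with operations that do not depend on the dataset. Hence $\delta_1 \leq 4M\Delta$.
\end{proof}

\section{Lower Bounds for Arbitrary Encodings}
In this section $\epsilon \leq 1$, $n^{-1/2} \leq \alpha \leq 1/16$, and $n$ exceeds an absolute constant. Each bound is proved by a server that tests for the presence of one row. We say that the test \emph{fires} when it reports the row as present.

\subsection{A Fingerprinting Lemma}
Let $N = \lfloor 2^{m-1}/n \rfloor$, and call the elements of $[n] \times [N]$ \emph{cells}. We identify the pairs $(c, b)$, where $c$ is a cell and $b = \pm 1$, with distinct elements of $\mathcal{X}$. Given a sign $r_c$ for every cell and a bias $s \in [-1/2, 1/2]$, we draw a dataset and a query independently as follows.
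\begin{itemize}
    \item Row $i$ of $D$ is $(c_i, r_{c_i})$, where the $c_i$ are independent and uniform in $\{i\} \times [N]$.
    \item The signs $z_c$ are independent with mean $s$. The query $q_z$ is $1$ exactly on the elements $(c, r_c z_c)$.
\end{itemize}
Thus $q_z(D)$ is the fraction of $i$ with $z_{c_i} = 1$. The variables $h_c = (z_c - s)/\sqrt{1 - s^2}$ have mean zero, are orthonormal, and satisfy $|h_c| \leq \sqrt{3}$. Let $D^{(i)} \sim D$ be obtained by resampling row $i$. It has the same distribution as $D$ and is independent of $c_i$.

\begin{lemma}
\label{lem:fingerprint}
Let $f(D, q) \in [-1, 1]$ be defined for all datasets and counting queries. Suppose that, for some $a$, we have $f \geq a + 1/2$ whenever $q(D) > 1/2 + \alpha$, and $f \leq a$ whenever $q(D) < 1/2 - \alpha$. Then there are $r$ and $s$ such that
\[
\E\Big[ f(D, q_z) \sum_{i=1}^n h_{c_i} \Big] \geq \frac{1}{40\alpha}.
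\]
\end{lemma}
\begin{proof}
Let $r$ be uniformly random, and let $g(s) = \E f(D, q_z)$. For $s = \pm 8\alpha$, the mean of $q_z(D)$ is $1/2 \pm 4\alpha$. It deviates by $3\alpha$ in a given direction with probability at most $e^{-18\alpha^2 n} \leq e^{-18}$. Hence $g(8\alpha) - g(-8\alpha) \geq 0.49$, and $g'(s) \geq 0.49/(16\alpha)$ for some $|s| \leq 8\alpha \leq 1/2$.

Fix $c_1, \ldots, c_n$ and $z$. On all other cells the signs $r_c z_c$ are uniform and independent of $D$. So $\E_r f(D, q_z)$ depends on $z$ only through $z_{c_1}, \ldots, z_{c_n}$. The logarithmic derivative of the probability $(1 + s z_c)/2$ is $h_c/\sqrt{1 - s^2}$. Therefore
\[
\E\Big[ f(D, q_z) \sum_i h_{c_i} \Big] = \sqrt{1 - s^2}\; g'(s) \geq \frac{1}{40\alpha},
\]
and some fixed $r$ does at least as well as the average.
\end{proof}

The malicious servers below know $r$ and $s$. We apply the privacy inequality to each fixed pair $D \sim D^{(i)}$, with a test that targets the cell $c_i$, and then average over the pair.

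\subsection{Leases and Encodings That Are Not Returned}

\begin{theorem}
\label{thm:lower-lease}
Let $m \geq 6\log_2 n$ and $p = 1/(1600\alpha^2 n)$. Consider an $\alpha$-accurate lease with messages of any length.
\begin{enumerate}
    \item If it is $(\epsilon, \delta)$-DP on acceptance, then $\delta \geq p^2/2$.
    \item If it is classical and $(\epsilon, \delta)$-DP on acceptance, then $\delta \geq p/2$.
    \item If it is $(\epsilon, \delta)$-DP, then $\delta \geq p/2$.
\end{enumerate}
\end{theorem}
The third part includes a client that always accepts. It thus applies to every quantum encoding from which an arbitrary counting query, chosen later, can be answered.

\begin{proof}
Let $\ket{\psi_D}$ be a purification of the client's memory and first message. Let the server follow its strategy for the zero query, and let the client test the reply. Acceptance is then described by an operator $0 \leq \Pi_D \leq I$ with $\bra{\psi_D}\Pi_D\ket{\psi_D} \geq 0.9$. For the first two parts put $\ket{\psi'_D} = \Pi_D\ket{\psi_D}$, and for the third put $\ket{\psi'_D} = \ket{\psi_D}$. In both cases $\|\psi'_D\| \leq 1$ and $\|\psi'_D - \psi_D\|^2 \leq 0.1$.

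Let $G_q$ be the observable on the message whose expectation is the probability that the honest estimate for $q$ exceeds $1/2$, minus the probability that it does not. Then $\|G_q\| \leq 1$. Define
\[
f(D, q) = \mathrm{Re}\, \bra{\psi'_D} G_q \ket{\psi_D}.
\]
This is at least $0.8 - \sqrt{0.1} > 0.48$ when $q(D) > 1/2 + \alpha$, and at most $-0.48$ when $q(D) < 1/2 - \alpha$. Fix $r$ and $s$ from Lemma~\ref{lem:fingerprint}, and define the Hermitian operators $G_c = \E_z[h_c G_{q_z}]$. The lemma and Bessel's inequality give
\begin{equation}
\label{eq:bessel}
\E \sum_i \mathrm{Re}\, \bra{\psi'_D} G_{c_i} \ket{\psi_D} \geq \frac{1}{40\alpha}, \qquad \sum_c \|G_c\, \xi\|^2 \leq \|\xi\|^2 \quad \text{for all } \xi .
\end{equation}

Let $L = 20\alpha$, and let $K_c$ be obtained from $G_c/L$ by clipping its eigenvalues to $[-1,1]$. Since $(|x| - L)_+ \leq x^2/(4L)$ for real $x$, we can write $G_c - LK_c = G_c R_c G_c$ with $\|R_c\| \leq 1/(4L)$. The cells $c_i$ are distinct, so the Cauchy--Schwarz inequality and Eq.~\eqref{eq:bessel} give
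\[
\sum_i \big| \bra{\psi'_D} (G_{c_i} - LK_{c_i}) \ket{\psi_D} \big| \leq \frac{1}{4L} \sum_i \|G_{c_i}\psi'_D\| \, \|G_{c_i}\psi_D\| \leq \frac{1}{80\alpha}.
\]
Hence there is an $i$ with
\begin{equation}
\label{eq:in}
\E\, \mathrm{Re}\, \bra{\psi'_D} K_{c_i} \ket{\psi_D} \geq \frac{1}{80\alpha L n} = p .
\end{equation}
On the other hand, $c_i$ is independent of $D^{(i)}$ and $K_c^2 \leq G_c^2/L^2$. So Eq.~\eqref{eq:bessel} gives
\begin{equation}
\label{eq:out}
\E \|K_{c_i} \psi_{D^{(i)}}\|^2 \leq \frac{1}{L^2 N} \leq \frac{n}{N} = \bigO(n^{-4}).
\end{equation}
Note also that $p \geq 1/(7n)$.

For the first part, a server with target $c$ measures the message with Kraus operators $K_c$ and $(I - K_c^2)^{1/2}$, and fires on the first outcome. It then follows the strategy for the zero query. The probability that it fires and is accepted is
\[
\bra{\psi_D} K_c \Pi_D K_c \ket{\psi_D} \geq \|\Pi_D K_c \psi_D\|^2 \geq |\bra{\psi'_D} K_c \ket{\psi_D}|^2 .
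\]
For $c = c_i$ this has mean at least $p^2$ by Eq.~\eqref{eq:in}. On $D^{(i)}$ the mean probability of firing is bounded by Eq.~\eqref{eq:out}. Thus $p^2 \leq \bigO(n^{-4}) + \delta$.

For the third part, the server measures the effect $|K_c|$. It fires with mean probability at least $p$ on $D$. By Eq.~\eqref{eq:out} and the Cauchy--Schwarz inequality, it fires with mean probability $\bigO(n^{-2})$ on $D^{(i)}$. Thus $p \leq \bigO(n^{-2}) + \delta$.

For the second part, $\Pi_D$ and all the $G_q$ can be taken diagonal, and then so is $K_c$. The server measures $|K_c|$ on a copy of the message, and follows the strategy for the zero query on the original. It fires and is accepted with probability $\bra{\psi_D} \Pi_D\, |K_c|\, \ket{\psi_D} \geq \bra{\psi'_D} K_c \ket{\psi_D}$. We conclude as in the third part.
\end{proof}

\subsection{Interactive Protocols}
Here some limit on communication is necessary. With $2^m$ bits the server can send the truth table of its query, and the client can answer with the Laplace mechanism.

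\begin{theorem}
\label{thm:lower-interactive}
Consider an $\alpha$-accurate interactive protocol that exchanges $C \leq 2^m/n^{11}$ bits or qubits, in any number of rounds.
\begin{enumerate}
    \item If it is $(\epsilon, \delta)$-DP on acceptance, then $\delta = \Omega(1/(\alpha n)^2)$.
    \item If it is classical and $(\epsilon, \delta)$-DP on acceptance, then $\delta = \Omega(1/(\alpha n))$.
    \item If it is classical and $(\epsilon, \delta)$-DP, then $\delta = \Omega(1/(\alpha^2 n))$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal{E}$ be the event that the client accepts with an estimate above $1/2$. Let $f(D, q)$ be its probability with the honest server. Lemma~\ref{lem:fingerprint} applies with $a = 0.1$, and we fix its $r$ and $s$. For the first two parts we also fix $i$ with
\begin{equation}
\label{eq:one-row}
\E[f(D, q_z)\, h_{c_i}] \geq \frac{1}{40\alpha n}.
\end{equation}
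Note that $C/N = \bigO(n^{-10})$. Information is measured in nats.

\descr{Part 1.} Let $\nu_b = (1 + sb)/2$ and $\ket{e} = \sum_{b = \pm 1}\sqrt{\nu_b}\ket{b}$. The server prepares one qubit $\ket{e}$ for each cell. Treating these qubits as $z$, it runs the honest strategy for $q_z$ coherently. For the analysis we purify the client too, including its random dataset, and consider the moment before the announcement. Let $\mathsf{A}$ be the client's side.

Each qubit sent by the server increases the Holevo information $I(z; \mathsf{A})$ by at most two bits, and nothing else increases it~\cite{cdnt}. The $z_c$ are independent, so the quantities $I_c = I(z_c; \mathsf{A})$ sum to at most $2C$.

Fix a target $c$. Write the global state as $\sum_b \sqrt{\nu_b}\ket{b}\ket{\Psi_b}$, where the first qubit holds $z_c$. Let $\rho_b$ be the state of $\mathsf{A}$ in $\ket{\Psi_b}$, and let $\rho = \sum_b \nu_b \rho_b$. Then
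\[
I_c = \sum_b \nu_b\, S(\rho_b \| \rho) \geq \sum_b 2\nu_b \big(1 - \|\sqrt{\rho_b}\sqrt{\rho}\|_1\big),
\]
where $S$ is the relative entropy. By Uhlmann's theorem, there are isometries $J_b$ on the rest of the server's memory, and a purification $\ket{\Phi}$ of $\rho$, with $\sum_b \nu_b \|J_b\Psi_b - \Phi\|^2 \leq I_c$. The server applies $J_b$ controlled on $b$. It then measures $Q = I - \proj{e}$ on the first qubit, and fires if the outcome is $1$. The measured state is within $\sqrt{I_c}$ of $\ket{e}\ket{\Phi}$, so on a random dataset the test fires with probability at most $I_c$. On $D^{(i)}$ with target $c_i$, it therefore fires with mean probability at most $2C/N$.

Now fix $D$. Let $\ket{\chi}$ be the global state after the controlled isometry, projected onto the client's event $\mathcal{E}$. Regard $h_c$ as a diagonal observable on the first qubit. The isometry does not affect the joint distribution of $z_c$ and $\mathcal{E}$, so $\E_z[f(D, q_z) h_c] = \bra{\chi} h_c \ket{\chi}$. Since $\bra{e} h_c \ket{e} = 0$, we have $h_c = Q h_c + (I - Q) h_c Q$, and hence
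\[
|\E_z[f(D, q_z) h_c]| \leq 2\sqrt{3}\, \|Q\chi\| .
\]
The server fires and is accepted with probability at least $\|Q\chi\|^2$. By Eq.~\eqref{eq:one-row} and convexity,
\[
\frac{1}{12(40\alpha n)^2} \leq \frac{2e^\epsilon C}{N} + \delta .
\]

\descr{Part 2.} The server draws $z$, follows the honest strategy for $q_z$, and records the sequence $Y$ of messages. The inputs are independent and the protocol is classical. So given $Y$, the signs $z$ are independent of $D$ and the client's coins. Write $\E_Y$ for the conditional expectation over $z$ given $Y$. Let $\KL_Y$ be the relative entropy of this conditional distribution with respect to the prior. Its mean is $I(z; Y) \leq C$. Pinsker's inequality and the superadditivity of relative entropy for a product prior give
\begin{equation}
\label{eq:level1}
\sum_c (\E_Y h_c)^2 \leq 3\,\KL_Y .
\end{equation}
The server fires with probability $|\E_Y h_{c_i}|/\sqrt{3}$. On $D^{(i)}$ this has mean at most $\sqrt{C/N}$. On $D$, the left side of Eq.~\eqref{eq:one-row} equals $\E[1_{\mathcal{E}}\, \E_Y h_{c_i}]$, so the server fires and is accepted with mean probability at least $1/(40\sqrt{3}\,\alpha n)$. This proves the second part.

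\descr{Part 3.} The server behaves in the same way, but uses a different test. For every cell $c'$,
\begin{equation}
\label{eq:level2}
\sum_{c \neq c'} (\E_Y [h_c h_{c'}])^2 \leq 9\,\KL_Y .
\end{equation}
To see this, condition also on $z_{c'}$, and use $h_{c'}^2 \leq 3$ and Jensen's inequality. Then apply the bound of Eq.~\eqref{eq:level1} to the remaining signs, and use the chain rule for relative entropy.

Let $\eta = n^{-3}$. Say that $i$ is \emph{exposed} if $|\E_Y h_{c_i}| > \eta$, or if $|\E_Y[h_{c_i}h_{c_j}]| > \eta$ for some $j \neq i$. A server that compares $D$ with $D^{(i)}$ knows $c_1, \ldots, c_n$, and fires if $i$ is exposed. If $Y$ is generated from $D^{(i)}$, then $c_i$ is independent of $Y$ and of the other cells. By Eqs.~\eqref{eq:level1} and~\eqref{eq:level2} and Markov's inequality, the test then fires with probability at most $9nC/(\eta^2 N) = \bigO(n^{-3})$. Now let $Y$ be generated from $D$, and let $Z \subseteq [n]$ be the set of exposed indices. Privacy implies
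\begin{equation}
\label{eq:exposed}
\E|Z| \leq n\delta + \bigO(n^{-2}).
\end{equation}

Let $H = \sum_i h_{c_i}$ and $H_Z = \sum_{i \in Z} h_{c_i}$. Since $h_c^2 = 1 - 2s h_c/\sqrt{1 - s^2}$, every $i \notin Z$ has $\E_Y h_{c_i}^2 \geq 1 - 2\eta$. Every cross term of $H^2$ with an index outside $Z$ has conditional mean at least $-\eta$. Therefore
\[
n = \E H^2 \geq \E H_Z^2 + n - \E|Z| - 3n^2\eta ,
\]
that is, $\E H_Z^2 \leq \E|Z| + 3/n$. By Lemma~\ref{lem:fingerprint},
\[
\frac{1}{40\alpha} \leq \E[1_{\mathcal{E}}\, \E_Y H] \leq \E|H_Z| + n\eta \leq \sqrt{\E|Z| + 3/n} + n^{-2}.
\]
Thus $\E|Z| = \Omega(1/\alpha^2)$, and Eq.~\eqref{eq:exposed} completes the proof.
\end{proof}

\section{Related Work}
Dwork, McSherry, Nissim and Smith~\cite{dmns} showed that a private classical release cannot support all the queries that an interactive curator can answer. The third part of Theorem~\ref{thm:lower-lease} is a tight statement of this kind for quantum releases, and Theorems~\ref{thm:lease} and~\ref{thm:utility} show how far returning the state circumvents it. Angrisani, Doosti and Kashefi~\cite{adk} derived privacy from the overlap between encodings of neighboring datasets. For one copy of the basis encoding this gives $\delta = \bigO(n^{-1/2})$. Mukherjee, Asghar and Brennen~\cite{mab} sharpened the analysis for counting queries, and added noise to amplitude estimation. Their sharper bounds concern the outcomes of prescribed measurements, whereas ours hold for every server.

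The closest idea to ours is the connection between gentle measurement and differential privacy due to Aaronson and Rothblum~\cite{aaronson-rothblum}. Lemma~\ref{lem:gentle} follows their direction from privacy to gentleness. Their converse assumes a measurement that is gentle on all product states, and protects individual registers. Theorem~\ref{thm:lease} assumes nothing about the measurement, tests only the state that was sent, and protects rows that are spread over all the registers.

Alabi and Khabiboulline~\cite{alabi} obtained a quantum advantage for two-party private Hamming distance, for parties that preserve the prescribed messages exactly. They leave open whether there is an advantage against malicious parties. Theorems~\ref{thm:interactive} and~\ref{thm:lower-interactive} give such an advantage for a different task, in which only one party needs privacy and communication is limited. They do not settle the question for Hamming distance.

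Detecting a cheater through the disturbance it causes underlies quantum private queries~\cite{glm} and the data mining protocol of Ying, Ying and Feng~\cite{ying}. Guarantees that hold unless cheating is detected appear in covert security~\cite{aumann-lindell}, in certified deletion~\cite{coiteux-wolf, broadbent-islam, bartusek-khurana}, and in secure software leasing~\cite{ananth-laplaca}, from which we take the word lease. In encryption with certified deletion, the holder learns nothing about the data without a key. Our server must be able to extract statistics of its own choice.

Several of our tools are borrowed. Random phases that decohere types are used in~\cite{jls}. Eq.~\eqref{eq:block} is a hybrid argument in the style of~\cite{bbbv}. Lemma~\ref{lem:fingerprint} combines the fingerprinting method~\cite{buv, dssuv} with the one-time pad used by Hardt and Ullman~\cite{hardt-ullman}. Running an honest party in superposition is the method of~\cite{cdnt} and of Nayak's bound for private information retrieval~\cite{nayak}. The use of Uhlmann's theorem follows the average encoding argument of~\cite{kntz}.

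\section{Conclusion}
For arbitrary counting queries, a quantum encoding that is given away protects a dataset no better than a classical sample. If the encoding is returned and tested, the optimal $\delta$ on acceptance is the square of the classical value. This takes it below $1/n$, while the server remains free to choose its analysis.

The guarantee has two limits that cannot be removed. A server that is willing to be caught can learn from a lease as much as from a sample, in the sense of Theorem~\ref{thm:lower-lease}. Also, $\delta$ on acceptance is inverse polynomial and cannot be made negligible. Our lower bounds use predicates with long descriptions, and do not apply to restricted classes of queries.

Two entries of Table~\ref{tab:results} are bounded tightly on neither side by our results. We do not know whether $\widetilde{\bigO}(1/(\alpha n))$ is optimal for quantum interactive protocols over all runs, or whether a test helps classical interactive protocols. It is also open whether a lease can have both a classical key and a classical reply, and how much channel noise the test can tolerate.

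\end{document}
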